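# Best-of-Both-Worlds Bandit Routing on Undirected Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the bandit routing problem, a player repeatedly selects a path in a network and observes only its total loss. Existing polynomial-time algorithms either require an acyclic network or let the route revisit vertices. General-purpose algorithms with $\sqrt T$ regret do not close this gap, because they optimize signed weights over the action set, which is NP-hard for simple paths.

We remove this obstacle for all undirected networks. First, we show that exact signed optimization is unnecessary. For any set of non-negative integer actions, it suffices to treat non-negative weights exactly while approximating a signed side objective within a polynomial factor. Second, we solve this weaker problem for simple paths.

The result is a polynomial-time algorithm that plays only simple paths and has $O(\sqrt{T\log T})$ regret in the adversarial regime and $O(\log T)$ regret in the stochastic regime, with leading constants polynomial in the size of the network. It also tolerates adversarial corruptions. The same guarantees hold for integer transport over an undirected network and for minimum cuts.

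## 1 Introduction

The multi-armed bandit problem models decisions in which only the outcome of the chosen option is observed. In combinatorial bandits, the options are exponentially many structured objects, and the standard example is routing with end-to-end feedback [2, 6, 16]. Nakamura, Kuroki and Chen [25] extended the semi-bandit version to non-negative integer actions, such as the movements of a fleet of trucks. They sought *best-of-both-worlds* (BOBW) algorithms, which perform well under both stochastic and adversarial losses.

They also pointed out a computational limit. Their BOBW algorithm optimizes over the convex hull of the action set, which is intractable in NP-hard domains. This limit can arise even when the offline problem is easy. Dijkstra's algorithm finds a shortest path for any non-negative losses, but linear optimization over the convex hull of simple paths contains the longest path problem.

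Efficient routing algorithms therefore work on directed acyclic graphs (DAGs) [1, 16, 24]. A network with cycles is handled by unrolling it, so that the player uses walks [2]. Erasing the loops of such a walk does not give an algorithm for simple paths, since the feedback then concerns a different action and the loss estimates become biased. We know of no earlier polynomial-time algorithm with sublinear regret that plays only simple paths in a general undirected network.

In this paper, we give such an algorithm, with nearly optimal dependence on $T$ in both worlds. It has two parts.

First, we introduce the *detour oracle* and the algorithm EWPC (Exponential Weights with Probes and Cuts). EWPC turns any detour oracle into a BOBW algorithm that observes only total losses. The approximation ratio of the oracle affects only the constants in the regret bounds, and the benchmark remains the exact best action.

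Second, we construct detour oracles for simple paths, for integer transport over a network, and for cuts. The construction for paths uses a Wheatstone bridge to measure every edge that can be traversed in both directions.

Simple paths in general *directed* networks are not covered. There we obtain the same dependence on $T$ with routes that visit each vertex at most twice.

**Table 1:** Routing with end-to-end feedback. Only the dependence on $T$ is shown.

| Reference | Routes played | Stochastic | Adversarial | Complexity |
|---|---|---|---|---|
| [2] | walks | – | $\tilde O(T^{2/3})$ | polynomial |
| [1, 24] | paths in a DAG, or walks | – | $\tilde O(\sqrt T)$ | polynomial |
| [6, 26] | simple paths | – | $O(\sqrt T)$ | exponential in general |
| [7, 20] | simple paths | $O(\log T)$ | $\tilde O(\sqrt T)$ | needs enumeration or the convex hull |
| **EWPC** | simple paths, undirected network | $O(\log T)$ | $O(\sqrt{T\log T})$ | **polynomial** |

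## 2 Preliminaries

This section defines the problem and the regimes, lists the applications, and discusses related work and optimality.

### 2.1 Multi-Play Combinatorial Bandit Problem

There are $d$ base arms and an action set $\mathcal A\subset\mathbb Z_{\ge0}^d$ with $\|a\|_1\le M$ for all $a\in\mathcal A$. The horizon $T\ge3$ is known.

In round $t$, the environment fixes $\ell(t)\in[0,1]^d$ and the player draws $a(t)\in\mathcal A$. The player observes a single number $y(t)\in[0,M]$. Given the past, $\ell(t)$ and the player's draws, its mean is $\ell(t)\cdot a(t)$. This includes the linear case of [25] whenever all plays of an arm in a round have the same conditional mean, but we use only the sum of the feedback.

The regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell(t)\cdot a(t)-L^*,\qquad L^*=\min_{a\in\mathcal A}\mathbb E\sum_{t=1}^T\ell(t)\cdot a .$$
For running times, observations are rationals of polynomial length.

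### 2.2 Considered Regimes

In the *adversarial regime*, $\ell(t)$ may depend arbitrarily on the past.

In the *stochastic regime*, the vectors $\ell(t)$ are i.i.d. with mean $\ell$. As in [7, 20], we assume that $\ell\cdot a$ has a unique minimizer $a^*$, and we put $\Delta=\min_{a\ne a^*}\ell\cdot(a-a^*)$.

In the *stochastic regime with adversarial corruptions*, such i.i.d. vectors $\ell'(t)$ are changed into $\ell(t)$ by an adversary. The corruption level is $C=\mathbb E\sum_t\|\ell(t)-\ell'(t)\|_\infty$.

### 2.3 Typical Applications

In each application, the arms are the $d$ edges of a connected loopless graph on $n$ vertices. An undirected edge has the same loss in both directions.

**Routing.** The actions are the simple paths between two terminals.

**Transport over a network.** A total of $k$ trucks stand at supplier vertices, and each demander vertex must receive a given number of them. The player chooses a transport plan and a simple route for each truck. The action records the number of trucks on each edge. This is the optimal transport example of [25] on a road network.

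**Cuts.** The actions are the sets of edges leaving a vertex set that contains one terminal but not the other.

All three problems are solvable in polynomial time for non-negative weights and are NP-hard for signed weights.

### 2.4 Related Works

Efficient $\tilde O(\sqrt T)$ regret is known when one has a tractable barrier for the convex hull [1] or an oracle for signed linear optimization [19]. With an exact or approximate oracle for non-negative weights only, the rate obtained in [14, 17, 21] is $T^{2/3}$. These works also assume that a barycentric spanner is given, and Kakade, Kalai and Ligett [21] show that the oracle alone is not enough in general. The usual construction of a spanner [2] needs signed optimization.

For cuts, $\tilde O(\sqrt T)$ adversarial regret follows from bandit convex optimization [4] through the Lovász extension. Our contribution for cuts is the simultaneous logarithmic bound.

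EWPC builds on several known ideas.

- Hazan, Hu, Li and Li [17] run continuous exponential weights on a shrinking superset of the action set, under full information.
- Decomposing or separating a point with the ellipsoid method is due to Carr and Vempala [5] and Garber [14].
- Exploring along the axes of a local ellipsoid is due to Abernethy, Hazan and Rakhlin [1]. See [3] for its connection with exponential weights.
- Reducing the variance of this exploration to obtain a self-bounding inequality appears in [7, 20].
- The connection between reversible edges and Wheatstone bridges goes back to Duffin [9].

The new elements are the detour oracle, its use for unbiased exploration without the convex hull (Lemma 3.2), and its construction for networks.

### 2.5 Discussion on the Optimality

Parallel edges form a multi-armed bandit, so the orders $\sqrt T$ and $\log T/\Delta$ cannot be improved [22]. Our dependence on $T$ is thus optimal in the stochastic regime, and optimal up to $\sqrt{\log T}$ in the adversarial regime. The polynomial factors in $n$ and $d$ are much larger than those of exponential-time algorithms.

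## 3 EWPC Algorithm

In this section, we present the reduction for an arbitrary action set.

**Technical Assumption.** The algorithm accesses $\mathcal A$ only through the following oracle.

**Definition 3.1.** Let $\kappa\ge1$ be an integer. A *$\kappa$-detour oracle* takes $w\in\mathbb Q_{\ge0}^d$ and $v\in\mathbb Q^d$. It returns $a_0\in\arg\min_{a\in\mathcal A}w\cdot a$ and $a_1\in\mathcal A$ such that, for all $x\in\mathcal A$,
$$|v\cdot(a_1-a_0)|-w\cdot(a_1-a_0)\ \ge\ \frac1\kappa|v\cdot(x-a_0)|-w\cdot(x-a_0).\tag{1}$$

Here $w$ is the price of leaving the optimum, and $v$ is a direction that we wish to explore. The case $\kappa=1$ is equivalent to signed linear optimization. Any polynomial $\kappa$ will suffice.

**Algorithm.** Let $\mathcal X=\mathrm{conv}(\mathcal A)$, let $\mathcal H$ be its affine hull, and let $r\ge1$ be its dimension. The algorithm maintains a polytope $Q$ with
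$$\mathcal X\subset Q\subset Q_0:=\{x\in\mathcal H:x\ge0,\ \|x\|_1\le M\},$$
and an exponential density $p$ on $Q$. Write $\bar\mu$ for the mean of $p$, and $\mathrm{sd}(g)$ for the standard deviation of $g\cdot X$ when $X\sim p$.

A *frame* for $p$ consists of a point $\mu\in\mathcal H$ and a basis $b_1,\dots,b_r$ of the direction space of $\mathcal H$ such that, for all $g\in\mathbb R^d$,
$$|g\cdot(\mu-\bar\mu)|\le\frac{\mathrm{sd}(g)}{20T},\qquad \frac{\mathrm{sd}(g)^2}{100}\le\sum_{i=1}^r(g\cdot b_i)^2\le\frac{\mathrm{sd}(g)^2}{25}.\tag{2}$$
Fix a set $J$ of $r$ coordinates that parametrize $\mathcal H$. Let $g_1,\dots,g_r$ be the vectors supported on $J$ with $g_i\cdot b_j=\mathbb 1[i=j]$.

The points $\mu\pm b_i$ need not lie in $\mathcal X$, and we have no membership test for $\mathcal X$. The next lemma takes the place of such a test.

**Lemma 3.2.** *Given rational $\mu,b\in\mathbb R^d$, one can find one of the following in polynomial time with a $\kappa$-detour oracle.*

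- *A **probe**: a distribution of pairs $(a^+,a^-)\in\mathcal A^2$ with $\mathbb E[(a^++a^-)/2]\le\mu$ coordinatewise and $\mathbb E[a^+-a^-]=b/\kappa$.*
- *A **cut**: a closed halfspace that contains $\mathcal A$ and misses $\mu+b$ or $\mu-b$.*

A probe gives an unbiased estimate of the loss in direction $b$. Since losses are non-negative, its expected cost is at most that of $\mu$. A cut removes a constant fraction of the mass of $p$, which only helps the regret analysis.

> **Algorithm 1: EWPC**
>
> Set $\Gamma=20d\kappa M$, $\Lambda=d\log(MT)$, $Q=Q_0$, $\hat L=0$ and $Z_0=0$. For $t=1,\dots,T$:
>
> 1. Set $\eta_t=\frac1{2\Gamma}\sqrt{\Lambda/(\Lambda+Z_{t-1})}$.
> 2. Compute a frame for $p(x)\propto\exp(-\eta_t\hat L\cdot x)$ on $Q$. Apply Lemma 3.2 to $(\mu,b_i)$ for each $i\le r$. If a cut is returned, intersect $Q$ with it and repeat this step.
> 3. Draw $i$ uniformly from $\{1,\dots,r\}$, a pair $(a^+,a^-)$ from the $i$-th probe, and an independent uniform sign $\sigma$. Play $a(t)=a^\sigma$ and observe $y(t)$.
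> 4. Set $\xi_t=\mathbb 1[a^+\ne a^-]$ and $\hat\ell(t)=2r\kappa\,\sigma\,\xi_t\,y(t)\,g_i$. Add $\hat\ell(t)$ to $\hat L$, and set $Z_t=Z_{t-1}+\xi_t\,y(t)^2/M^2$.

**Computational Complexity.** The polytope $Q$ has an explicit description, so frames can be computed by log-concave sampling. The expected number of cuts over the whole game is $O(T+\Lambda)$. Appendix A.5 treats precision and sampling failures.

**Regret Analysis.**

**Theorem 3.3.** *Given a $\kappa$-detour oracle, EWPC can be implemented with $\mathrm{poly}(d,T,\log M,\log\kappa)$ time and oracle calls. Without knowing the regime, it satisfies the following bounds.*

1. *In the adversarial regime, $R_T=O\big(\kappa Md^{3/2}\sqrt{T\log(MT)}\big)$. Moreover,*
$$R_T=O\big(\kappa d^{3/2}\sqrt{ML^*\log(MT)}+\kappa^2Md^3\log(MT)\big).$$
2. *In the stochastic regime, $R_T=O(R^{\mathrm{sto}})$, where $R^{\mathrm{sto}}=\kappa^2M^2d^3\log(MT)/\Delta$.*
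3. *In the stochastic regime with adversarial corruptions, $R_T=O\big(R^{\mathrm{sto}}+\sqrt{CMR^{\mathrm{sto}}}\big)$.*

## 4 Detour Oracles for Networks

In this section, we construct the oracle for the applications of Section 2.3.

**Technical Assumption.** A *chain graph* may have both directed and undirected edges, but no closed walk that respects the directions contains a directed edge. All undirected graphs and all DAGs are chain graphs.

**Algorithm.** It is enough to find two nearly $w$-shortest paths whose $v$-weights differ as much as possible, up to polynomial factors. We proceed in three steps.

1. Nearly shortest paths move acyclically through clusters of short undirected edges. This reduces the task to one undirected graph, where $w$ plays no role.
2. We split this graph at pairs of separating vertices and orient each part acyclically. Dynamic programming handles the paths that follow the orientation.
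3. If an edge can also be traversed against the orientation, we find four simple paths whose signed sum is twice that edge. Hence either its weight is small, or two of these paths have very different weights.

**Regret Analysis.** The following is our main result.

**Theorem 4.1.** *The simple paths between two terminals of a chain graph have a polynomial-time detour oracle with $\kappa=88n^2d$. Consequently, on every undirected network, a polynomial-time algorithm that plays only simple paths and observes only their total losses has*
$$R_T=O\big(n^3d^{5/2}\sqrt{T\log(nT)}\big)$$
*in the adversarial regime, and*
$$R_T=O\big(n^6d^5\log(nT)/\Delta\big)$$
*in the stochastic regime. The other bounds of Theorem 3.3 hold with $M=n$.*

**Theorem 4.2.** *The following action sets have polynomial-time detour oracles, so Theorem 3.3 applies to them.*

1. *Transport of $k$ trucks along simple routes in a chain graph, with $\kappa=O(n^2d)$ and $M=kn$. The running time is polynomial in $\log k$.*
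2. *Cuts between two terminals of a directed or undirected graph, with $\kappa=O(d^2)$ and $M=d$.*
3. *Walks between two terminals of any directed graph that visit each vertex at most twice, with $\kappa=O(n^2)$ and $M=2n$.*

Unless P = NP, "twice" cannot be replaced by "once" in item 3, for any $\kappa$. With $w=0$ and $v$ the indicator of an edge, the oracle would decide whether that edge lies on a simple path between the terminals. This is NP-complete in directed graphs [13]. The argument rules out the oracle, but it does not rule out efficient learning.

## 5 Conclusion

We showed that BOBW learning from total losses does not need a tractable convex hull. An exact treatment of non-negative weights, combined with a polynomial approximation of a signed objective, is enough. This gives polynomial-time algorithms for loop-free routing and transport on undirected networks. It remains open whether simple paths in general directed networks can be learned efficiently, and how far the polynomial factors can be reduced.

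## A Proof of Theorem 3.3

### A.1 Known Facts

Linear images of log-concave distributions are log-concave. We also use the following results.

**Fact A.1** ([12, Section 5]). *A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr[Y\ge0]\ge1/e$ and $\Pr[|Y|\ge h]\le e^{1-h}$ for $h\ge0$.*

The tail bound gives $\mathbb E|Y|^j\le e\,j!$. Hence, for $|\lambda|\le1/2$,
$$\mathbb Ee^{\lambda Y}\le1+e\sum_{j\ge2}|\lambda|^j\le e^{6\lambda^2}.\tag{3}$$

**Fact A.2** ([11, 12]). *Given an explicit full-dimensional rational polytope and a rational $\theta$, one can sample from the density proportional to $e^{-\theta\cdot x}$ on it, to total variation $\zeta$ and to $N$ bits of precision, in time polynomial in the input length, $N$ and $1/\zeta$.*

**Fact A.3** ([15, Chapter 6]). *Consider a linear system whose rows have encoding length at most $N$. Suppose that a routine returns a violated row at every queried rational point. Then the ellipsoid method stops after a number of queries and operations polynomial in $N$ and the dimension, and the returned rows form an infeasible system.*

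### A.2 Proof of Lemma 3.2

Consider the following system in the variables $(w,v,\tau)$:
$$w\ge0,\qquad w\cdot\mu-v\cdot b/\kappa\le\tau-1,\tag{4}$$
$$w\cdot(a^++a^-)/2-v\cdot(a^+-a^-)\ge\tau\qquad\text{for all }(a^+,a^-)\in\mathcal A^2.\tag{5}$$
We give a routine that, at any point, finds either a cut or a violated row.

If (4) fails, return a violated row of (4). Otherwise, call the oracle on $(w,v)$, and let $\psi$ be the left-hand side of (1). Both halfspaces
$$\{x:\ \pm v\cdot(x-a_0)/\kappa-w\cdot(x-a_0)\le\psi\}$$
contain $\mathcal A$. If either misses one of the points $\mu\pm b$, output it as a cut and stop.

Otherwise, average the first inequality at $\mu+b$ and the second at $\mu-b$ to obtain
$$v\cdot b/\kappa-w\cdot(\mu-a_0)\le\psi .$$
Name $a_0,a_1$ as $a^+,a^-$ in the order that makes $v\cdot(a^+-a^-)\ge0$. Since $w\cdot(a_1-a_0)\ge0$,
$$w\cdot\frac{a^++a^-}2-v\cdot(a^+-a^-)\ \le\ w\cdot a_0-\psi\ \le\ w\cdot\mu-\frac{v\cdot b}\kappa\ \le\ \tau-1 .$$
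So this pair violates (5).

Run the ellipsoid method with this routine. If no cut is found, Fact A.3 gives a polynomial-size family $\mathcal F$ of pairs whose rows are infeasible together with (4). It follows that
$$\Big(\mu,\frac b\kappa\Big)\in\mathrm{conv}\Big\{\Big(\frac{a^++a^-}2,\ a^+-a^-\Big):(a^+,a^-)\in\mathcal F\Big\}+\big(\mathbb R^d_{\ge0}\times\{0\}\big).$$
Indeed, a strictly separating functional $(w,-v)$ would have $w\ge0$, and after scaling it would solve that system. A linear program over $\mathcal F$ now gives the probe. ∎

### A.3 Common Analysis

In this subsection and the next, all frames are assumed to satisfy (2). Let $c_t$ be the number of cuts in round $t$.

**Lemma A.4.** *We have $R_T\le8\Gamma\sqrt{\Lambda\,\mathbb EZ_T}+3\Gamma\Lambda$ and $\mathbb E\sum_tc_t=O(T+\Lambda)$.*

*Proof.* **The potential.** Let $\nu$ be the uniform probability measure on $Q_0$. In the coordinates $J$, the set $\mathcal X$ contains a full-dimensional lattice simplex, so its volume is at least $1/r!$. The volume of $Q_0$ is at most $M^r/r!$.

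Fix $a\in\mathcal A$. Let $\mathcal X'=(1-1/T)a+\mathcal X/T$, and let $u$ be its centroid. Then $\nu(\mathcal X')\ge e^{-\Lambda}$, and $\mathcal X'\subset Q$ at all times. Define
$$\Phi(Q,L,\eta)=\frac1\eta\log\int_Qe^{-\eta L\cdot(x-u)}\,d\nu(x).$$
Initially $\Phi=0$. Jensen's inequality on $\mathcal X'$ gives $\Phi\ge-\Lambda/\eta$ at all times. The potential changes in three ways.

**Decreasing the learning rate.** The quantity $e^{\Phi}$ is the power mean of order $\eta$ of $\mathbb 1_Q(x)e^{-L\cdot(x-u)}$ under $\nu$. So decreasing $\eta$ does not increase $\Phi$.

**Making a cut.** Let the cut be $\{g\cdot x\le h\}$. It contains $\mathcal A$ and misses a point $\mu\pm b_i$ of $\mathcal H$, so $\mathrm{sd}(g)>0$. By (2),
$$h<g\cdot(\mu\pm b_i)\le g\cdot\bar\mu+\mathrm{sd}(g)/4 .$$
By Fact A.1, the cut removes mass at least $1/e-1/4>1/10$. Hence $\Phi$ drops by at least $1/(10\eta_t)\ge\Gamma/5$. In particular, Step 2 terminates.

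**Adding a loss estimate.** Let $\bar\mu(t)$ be the mean of the final density of round $t$. By (2), $\mathrm{sd}(g_i)\le10$, so $\mathrm{sd}(\hat\ell(t))\le\Gamma\xi_ty(t)/M$. Since $\eta_t\Gamma\le1/2$, inequality (3) bounds the change in $\Phi$:
$$\frac1{\eta_t}\log\mathbb E_{X\sim p}\,e^{-\eta_t\hat\ell(t)\cdot(X-u)}\le-\hat\ell(t)\cdot(\bar\mu(t)-u)+6\eta_t\Gamma^2(Z_t-Z_{t-1}).$$

**Summing the changes.** As $\Lambda\ge1$, we have $\Lambda+Z_{t-1}\ge Z_t$. Therefore
$$\sum_t6\eta_t\Gamma^2(Z_t-Z_{t-1})\le6\Gamma\sqrt{\Lambda Z_T},\qquad \frac\Lambda{\eta_T}\le2\Gamma\Lambda+2\Gamma\sqrt{\Lambda Z_T}.$$
Combining these bounds gives
$$\sum_t\hat\ell(t)\cdot(\bar\mu(t)-u)+\frac\Gamma5\sum_tc_t\le8\Gamma\sqrt{\Lambda Z_T}+2\Gamma\Lambda.\tag{6}$$

**Taking expectations.** The estimates are bounded for fixed $T$, as shown in Appendix A.5. Condition on $\ell(t)$ and on everything before Step 3. Pairs with $a^+=a^-$ contribute nothing to $\mathbb E[a^+-a^-]$, so
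$$\mathbb E[\sigma\xi_ty(t)\mid i]=\tfrac12\,\ell(t)\cdot\mathbb E[a^+-a^-\mid i]=\frac{\ell(t)\cdot b_i}{2\kappa}.$$
Thus $\mathbb E\hat\ell(t)=\sum_i(\ell(t)\cdot b_i)g_i$. This functional agrees with $\ell(t)$ on the direction space of $\mathcal H$, which contains $\bar\mu(t)-u$.

The probes give $\mathbb Ea(t)\le\mu$. Also $\ell(t)\ge0$, and $\ell(t)\cdot x\in[0,M]$ on $Q_0$. By (2) and the definition of $u$,
$$\mathbb E[\ell(t)\cdot(a(t)-a)]\le\ell(t)\cdot(\mu-a)\le\ell(t)\cdot(\bar\mu(t)-u)+2M/T .$$
The regret bound follows from (6), Jensen's inequality and $2M\le\Gamma\Lambda$. The bound on cuts follows from (6) and $\ell(t)\cdot(\bar\mu(t)-u)\ge-M$. ∎

### A.4 Proof for the Three Regimes

We may assume $R_T\ge0$.

**Adversarial regime.** If $T\ge\Lambda$, use $Z_T\le T$ in Lemma A.4. Otherwise, use $R_T\le MT$. In both cases $R_T=O(\Gamma\sqrt{\Lambda T})$.

We also have $\mathbb EZ_T\le\mathbb E\sum_ty(t)/M=(L^*+R_T)/M$. Substituting this and solving for $R_T$ gives
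$$R_T=O\big(\Gamma\sqrt{\Lambda L^*/M}+\Gamma^2\Lambda/M\big).$$

**Stochastic regime, with or without corruptions.** We use the self-bounding technique [23]. Let $N$ be the expected number of rounds with $a(t)\ne a^*$.

If $\xi_t=1$, at least one member of the pair differs from $a^*$, and that member is played with probability $1/2$. Hence $\mathbb EZ_T\le2N$. Since $\|a(t)-a^*\|_1\le2M$, we also have $R_T\ge\Delta N-2MC$.

With $A=128\Gamma^2\Lambda/\Delta$, Lemma A.4 gives
$$R_T\le\sqrt{A(R_T+2MC)}+3\Gamma\Lambda\le\frac{R_T+A}2+\sqrt{2AMC}+3\Gamma\Lambda .$$
Since $\Delta\le M\le\Gamma$, we conclude that $R_T=O(A+\sqrt{AMC})$. Finally, $A=O(R^{\mathrm{sto}})$.

### A.5 Running Time

**The affine hull.** With $w=0$, the oracle returns two actions with different $v$-values whenever $v$ is non-constant on $\mathcal A$. Apply it to a basis of the vectors that are constant on the actions found so far. Either the affine hull of the found actions grows, or it equals $\mathcal H$. So $O(d^2)$ calls determine $\mathcal H$.

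**Precision.** Work in the coordinates $J$. The set $\mathcal X$ contains a ball of radius $\rho$, where $\log(1/\rho)\le\mathrm{poly}(d,\log M)$. Let $x^\circ$ maximize $p$, and put
$$\gamma=\frac1{1+2M\eta_t\|\hat L\|_\infty},\qquad D=(1-\gamma)x^\circ+\gamma\mathcal X\subset Q .$$
On $D$, the density is at least $p(x^\circ)/e$. Thus $p((x+z)/2)\ge e^{-1/2}p(z)$ for all $x\in D$ and $z\in Q$.

Let $g\ne0$ and $Y(z)=g\cdot(z-\bar\mu)/\mathrm{sd}(g)$. Suppose that $Y(x)=h\ge0$ for some $x\in D$. The map $z\mapsto(x+z)/2$ sends $\{Y\ge0\}$ into $\{Y\ge h/2\}$. Fact A.1 gives $e^{1-h/2}\ge2^{-r}e^{-3/2}$, so $h\le7r$. Applying this to $\pm g$, and using that $D$ contains a ball of radius $\gamma\rho$, we obtain
$$\mathrm{sd}(g)\ge\frac{\gamma\rho}{7r}\|g\|_2.\tag{7}$$

Since $\mathrm{sd}(g_i)\le10$, it follows that $1+\|\hat L\|_\infty$ grows by a factor of at most $2^{\mathrm{poly}(d,\log M,\log\kappa)}$ per round. So its logarithm remains polynomial. By (7), frames can be rounded to polynomially many bits, independently of the earlier cuts. All cuts, probes and estimates then have polynomial length.

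**Sampling.** By Facts A.1 and A.2 and Chebyshev's inequality, the empirical mean and covariance of $\mathrm{poly}(d,T,1/\zeta)$ samples give a frame with probability at least $1-\zeta$.

Consider a reference algorithm that replaces every failed frame by a valid one. Appendices A.3 and A.4 apply to it, and it computes at most $F=O(T+\Lambda)$ frames in expectation.

The actual algorithm uses $\zeta=1/(FT^2)$. It switches to a fixed action if it exceeds $FT$ frames, or the polynomial time needed for a run with that many valid frames. By Markov's inequality and a union bound, the two algorithms agree with probability at least $1-2/T$. This changes $R_T$ and $L^*$ by $O(M)$ and $C$ by $O(1)$, which the stated bounds absorb. ∎

## B Proof of Theorems in Section 4

In this appendix, $s$ and $t$ denote the terminals, and a path is identified with its incidence vector. Define
$$\mathrm{gap}(a)=w\cdot a-\min_{a'\in\mathcal A}w\cdot a',\qquad\mathcal A(\varepsilon)=\{a\in\mathcal A:\mathrm{gap}(a)\le\varepsilon\}.$$
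The *difference* of a pair $a,a'$ is $|v\cdot(a-a')|$. We write $\mathrm{osc}(\mathcal B)$ for the largest difference of a pair in $\mathcal B$.

### B.1 Preparatory Lemma

**Lemma B.1.** *Let $\kappa_1,\kappa_2\ge1$. Suppose that, given $w\ge0$, $v$ and $\varepsilon\ge0$, one can find in polynomial time a pair in $\mathcal A(\kappa_1\varepsilon)$ with difference at least $\mathrm{osc}(\mathcal A(\varepsilon))/\kappa_2$. Then there is a polynomial-time detour oracle with $\kappa=4\kappa_1\kappa_2$.*

*Proof.* The call with $\varepsilon=0$ supplies a minimizer $a_0$. Let $q$ be a common denominator of the entries of $w$. Also make the calls $\varepsilon=2^j/q$ for $j=0,1,\dots$, until $\varepsilon\ge M\|w\|_\infty$. Among all returned actions, let $a_1$ maximize the left-hand side of (1). The maximum is non-negative, because $a_0$ is a candidate.

Fix $x\in\mathcal A$. Some call has $\mathrm{gap}(x)\le\varepsilon\le2\,\mathrm{gap}(x)$. Both $x$ and $a_0$ lie in $\mathcal A(\varepsilon)$, so one action $a$ returned by that call satisfies
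$$|v\cdot(a-a_0)|-\mathrm{gap}(a)\ge\frac{|v\cdot(x-a_0)|}{2\kappa_2}-2\kappa_1\,\mathrm{gap}(x).$$
The last expression is $2\kappa_1$ times the right-hand side of (1). This proves (1) when that side is non-negative. Otherwise (1) is immediate. ∎

### B.2 Signed Weights in an Undirected Graph

**Fact B.2.** *The following can be done in polynomial time in an undirected multigraph.*

1. *Find a simple $s$–$t$ path that traverses a given edge in a given direction, or report that none exists. This is the two disjoint paths problem [8].*
2. *If every edge lies on a simple $s$–$t$ path, find an acyclic orientation in which every edge lies on a directed $s$–$t$ path [10].*

**Lemma B.3.** *Let $H$ be a connected undirected multigraph with $m$ edges, terminals $s\ne t$ and signed weights $v$. Let $\mathcal P$ be its set of simple $s$–$t$ paths. In polynomial time, one can find a pair in $\mathcal P$ whose difference $\omega$ satisfies $\mathrm{osc}(\mathcal P)\le5(m-1)\omega$.*

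*Proof.* We use induction on $m$. First delete all edges and vertices that lie on no path of $\mathcal P$. If only one path remains, there is nothing to prove. Otherwise, each path has at most $m-1$ edges.

**Step 1: Splitting at two vertices.** Let $D$ be a component of $H-\{x,y\}$ that contains neither terminal. Call the set $B$ of edges incident to $D$ a *piece* if $B\ne E(H)$. We can find a piece, if one exists, by trying all pairs $x\ne y$.

A path of $\mathcal P$ meets a piece in either no edges or one simple $x$–$y$ path. In particular $|B|\ge2$. Fix such a subpath $W_0$. Form $H'$ by replacing $B$ with one edge $xy$ of weight $v\cdot W_0$.

The paths of $H$ are exactly those of $H'$, with the new edge replaced by an arbitrary simple $x$–$y$ path in $B$. So the oscillation in $H$ is at most the sum of the oscillations in $H'$ and in $B$.

A pair in $H'$ lifts to a pair in $H$ with the same difference, by using $W_0$. So does a pair in $B$, by using a fixed path of $H'$ through the new edge. We solve both smaller instances and return the better pair. Since
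$$(|E(H')|-1)+(|B|-1)=m-1,$$
the bound follows, and the recursion has $O(m)$ nodes. From now on, assume that $H$ has no piece.

**Step 2: A reversible edge lies on a bridge.** Call an edge $e$ *reversible* if two paths $P,P'\in\mathcal P$ traverse it in opposite directions. Fact B.2 finds such paths when they exist.

A *bridge* is a path $W$ together with connected vertex sets $S\ni s$ and $U\ni t$, such that $W,S,U$ are pairwise disjoint and each end of $W$ has neighbors in both $S$ and $U$. We construct a bridge with $e\in W$.

Let $P_1\ni s$ and $P_2\ni t$ be the components of $P-e$. An *ear* is a nontrivial subpath of $P'$ that uses no edge of $P$ and meets $P$ exactly in its two ends.

Suppose that an ear has both ends on the same $P_j$. Reroute $P$ along this ear. The new path is simple and traverses $e$ in the same direction. The replaced segment has an edge outside $P'$, since $P'$ contains no cycle. Thus $|E(P)\setminus E(P')|$ decreases. After at most $m$ such changes, every ear joins $P_1$ and $P_2$.

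The path $P'$ traverses $e$ from $P_2$ to $P_1$. So its first ear $F$ comes before $e$, its last ear $F'$ comes after $e$, and these two ears are vertex-disjoint.

Before $F$, the path $P'$ follows $P$ from $s$ to some $p\in P_1$, and $F$ ends at some $q\in P_2$. Likewise, $F'$ runs from some $p'\in P_1$ to some $q'\in P_2$, after which $P'$ follows $P$ to $t$. As $P'$ is simple, $p'\notin P[s,p]$ and $q\notin P[q',t]$. The order along $P$ is therefore $p<p'<q<q'$. The required bridge is
$$W=P[p',q],\qquad S=P[s,p')\cup\mathrm{int}(F),\qquad U=P(q,t]\cup\mathrm{int}(F').$$

**Step 3: Shrinking the bridge to one edge.** Let $x,y$ be the ends of $W$, and suppose that $W$ has an interior vertex. There is a path in $H-\{x,y\}$ from the interior of $W$ to $S\cup U$, since otherwise the component containing that interior would give a piece.

Take a shortest such path, and let $z$ be its end on $W$. By symmetry, assume that its other end is in $S$ and that $e\in W[x,z]$. Add its interior to $S$, move the vertices of $W(z,y]$ to $U$, and replace $W$ by $W[x,z]$. Both sets stay connected, and $z$ has a neighbor in each. So this is a shorter bridge containing $e$. Repeat until $W$ is the single edge $e=xy$.

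Now choose simple paths $I_x,I_y$ from $s$ to $x,y$ through $S$, and simple paths $O_x,O_y$ from $x,y$ to $t$ through $U$. The four paths in the identity
$$(I_x\,e\,O_y-I_xO_x)+(I_y\,e\,O_x-I_yO_y)=2\cdot\mathbb 1_e$$
are all simple. Hence one of these two pairs has difference at least $|v_e|$.

**Step 4: Bounding all paths.** Orient $H$ as in Fact B.2. Dynamic programming finds the directed $s$–$t$ paths of smallest and largest weight. Among this pair and the pairs from Step 3, over all reversible edges, return the one with the largest difference $\omega$.

Let $\phi(x)$ be the least weight of a directed path from $s$ to $x$. For an edge $e$ oriented from $x$ to $y$, put $\bar v_e=\phi(x)+v_e-\phi(y)$. Appending a common directed path from $y$ to $t$ shows that $\bar v_e$ is the difference of two directed $s$–$t$ paths. Thus $0\le\bar v_e\le\omega$.

For any $P\in\mathcal P$, telescoping gives
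$$v\cdot P-\phi(t)=\sum_{e\text{ forward in }P}\bar v_e+\sum_{e\text{ backward in }P}(2v_e-\bar v_e).$$
Every backward edge is reversible, so it has $|v_e|\le\omega$. Each of the at most $m-1$ terms therefore lies in $[-3\omega,2\omega]$, and $\mathrm{osc}(\mathcal P)\le5(m-1)\omega$. ∎

### B.3 Proof of Theorem 4.1

We verify the hypothesis of Lemma B.1. Discard the vertices that are unreachable from $s$, and regard each undirected edge as two arcs. Let $\mathrm{dist}$ denote $w$-distance from $s$. An arc from $x$ to $y$ along the edge $e$ has *reduced cost* $w_e+\mathrm{dist}(x)-\mathrm{dist}(y)\ge0$. The gap of a path is the sum of its reduced costs.

**Clusters.** Call an arc *cheap* if its reduced cost is at most $\varepsilon$. The *clusters* are the strongly connected components of the digraph of cheap arcs.

A cheap arc within a cluster lies on a cycle of at most $n$ cheap arcs. Its edge $e$ is therefore undirected, because the graph is a chain graph. The weight of the cycle equals its total reduced cost, so $w_e\le n\varepsilon$. The two arcs of $e$ have reduced costs that sum to $2w_e$, so each is at most $2n\varepsilon$. For a cluster $D$, let $H_D$ be the connected undirected graph formed by these edges.

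Let $\mathcal P'$ consist of the simple $s$–$t$ paths that use only edges of the graphs $H_D$ and cheap arcs between clusters. Then
$$\mathcal A(\varepsilon)\subset\mathcal P'\subset\mathcal A(2n^2\varepsilon).$$
The cheap arcs between clusters form an acyclic relation. So a path of $\mathcal P'$ visits each cluster in at most one segment, and that segment can be replaced by any simple path of $H_D$ with the same ends.

**Finding the pair.** For all vertices $x,y$ in a common cluster $D$, fix a reference path $W_{xy}$ in $H_D$, trivial if $x=y$. Build a DAG with vertices $x^{\rm in}$ and $x^{\rm out}$ and two kinds of arcs:

- an arc $x^{\rm in}\to y^{\rm out}$ of weight $v\cdot W_{xy}$, for each reference path;
- an arc $x^{\rm out}\to y^{\rm in}$ of weight $v_e$, for each cheap arc from $x$ to $y$ along an edge $e$ between clusters.

Its paths from $s^{\rm in}$ to $t^{\rm out}$ correspond to the paths of $\mathcal P'$ that use only reference segments. Find the pair of these with the largest difference.

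Next, take each arc $x^{\rm in}\to y^{\rm out}$ with $x\ne y$ that lies on such a path. Apply Lemma B.3 to $H_D$ with terminals $x,y$, and insert the two resulting segments into that path. This gives another pair in $\mathcal P'$. Return the pair with the largest difference $\omega$ among all those found.

**The guarantee.** Replacing all segments of a path in $\mathcal P'$ by reference segments changes its weight by at most $\sum_D5|E(H_D)|\,\omega\le5d\omega$. Hence
$$\mathrm{osc}(\mathcal A(\varepsilon))\le\mathrm{osc}(\mathcal P')\le(10d+1)\omega .$$
Lemma B.1 applies with $\kappa_1=2n^2$ and $\kappa_2=11d$. Theorem 3.3 then gives the regret bounds. ∎

### B.4 Proof of Theorem 4.2

**Transport.** Let $\kappa$ be as in Theorem 4.1. For each supplier–demander pair $j$ joined by a route, call the path oracle. It returns a shortest path $P_j$ and a path $P'_j$. Let $\psi_j$ be the corresponding left-hand side of (1).

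Let $\pi^0$ be an optimal integer plan for the costs $w\cdot P_j$. Then $a_0=\sum_j\pi^0_jP_j$ minimizes $w$ over all actions. For a plan $\pi$, define $a(\pi)=\sum_j\pi_jP_j$ and
$$\Psi(\pi)=\frac13\Big(|v\cdot(a(\pi)-a_0)|+\sum_j\pi_j\psi_j\Big)-w\cdot(a(\pi)-a_0).$$
Two transportation problems, one for each sign inside the absolute value, give an integer plan that maximizes $\Psi$.

Let $x$ be any action with plan $\pi$. A truck of pair $j$ with route $X$ has $w\cdot(X-P_j)\ge0$, so (1) gives
$$\frac{|v\cdot(X-P_j)|}{3\kappa}-w\cdot(X-P_j)\le\frac{\psi_j}3 .$$
Summing over the trucks and using the triangle inequality,
$$\frac{|v\cdot(x-a_0)|}{3\kappa}-w\cdot(x-a_0)\le\Psi(\pi).$$

For the maximizing plan, consider three actions:

- $a(\pi)$;
- the action obtained from $a(\pi)$ by using $P'_j$ for all $j$ with $v\cdot(P'_j-P_j)\ge0$;
- the action obtained from $a(\pi)$ by using $P'_j$ for all other $j$.

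Their values on the left-hand side of (1) sum to at least $3\Psi(\pi)$. To see this, resolve the absolute value with a plus sign for the second action and a minus sign for the third. Returning the best of the three gives a $3\kappa$-detour oracle.

**Cuts.** Compute a maximum flow with capacities $w$. The gap of the cut defined by a vertex set $S$ is the total residual capacity leaving $S$.

Let $\mathcal L$ consist of the sets $S$ with $s\in S$ and $t\notin S$ that are left by no residual arc of capacity greater than $\varepsilon$. Their cuts include $\mathcal A(\varepsilon)$ and are contained in $\mathcal A(d\varepsilon)$.

As in [18], $\mathcal L$ corresponds to the down-sets $I$ of a poset with at most $n$ elements. To obtain it, remove the vertices forced to either side and contract the strong components of the remaining large residual arcs.

The $v$-weight $f(I)$ of the cut is a quadratic polynomial in the indicators of the elements, with at most $d$ product terms. A product for two comparable elements equals the indicator of the larger one. Hence
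$$f(I)=c_0+\sum_ic_i\,\mathbb 1[i\in I]+\sum_{\{i,j\}\text{ incomparable}}c_{ij}\,\mathbb 1[i,j\in I].$$

Let $I_i$ be the down-set generated by $i$, and let $I_{ij}=I_i\cup I_j$. Then
$$c_i=f(I_i)-f(I_i-i),\qquad c_{ij}=\big(f(I_{ij})-f(I_{ij}-i)\big)-\big(f(I_{ij}-j)-f(I_{ij}-i-j)\big).$$
All arguments here are down-sets. Among them and the empty down-set, return the pair with the largest difference $\omega$. Then $|c_i|\le\omega$ and $|c_{ij}|\le2\omega$, so the oscillation of $f$ is at most $(n+2d)\omega$. Apply Lemma B.1 with $\kappa_1=d$ and $\kappa_2=n+2d$.

**Walks with at most two visits per vertex.** Define cheap arcs as in Appendix B.3, and keep the vertices that lie on a cheap $s$–$t$ walk. For each such vertex $x$, fix cheap simple paths $I_x$ from $s$ to $x$ and $O_x$ from $x$ to $t$.

For a cheap arc $e$ from $x$ to $y$, both $I_x\,e\,O_y$ and $I_yO_y$ belong to $\mathcal A(2n\varepsilon)$. Return the pair of this form with the largest difference $\omega$. Then
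$$|v\cdot I_x+v_e-v\cdot I_y|\le\omega$$
for every such arc.

A walk in $\mathcal A(\varepsilon)$ consists of fewer than $2n$ cheap arcs. By telescoping, its weight is within $2n\omega$ of $v\cdot I_t$. Apply Lemma B.1 with $\kappa_1=2n$ and $\kappa_2=4n$. ∎
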